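# A short convergence proof for the Stochastic Uzawa Algorithm in Mean Field Control of Piecewise Deterministic Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Séguret, Le Corre and Oudjane on the mean field control of Piecewise Deterministic Markov Processes. The controls are jump intensities, with a strongly convex cost and no a priori bound. The coupling cost is strictly convex, with quadratic growth and a bounded second derivative. An optimal feedback is shown to exist. Almost surely, the controls computed by the stochastic Uzawa algorithm converge to it uniformly, and their costs converge to the optimal value. The algorithm is taken as a dual ascent, which corrects a sign misprint in the original statement. The proof rests on one verification identity, which replaces both the optimal control of a continuity equation and the stability analysis of the law of the process.

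## 1 Introduction

This paper concerns the coordination of many agents whose common cost depends on their average output, for instance the power drawn by a fleet of electric vehicles. Each agent is a Piecewise Deterministic Markov Process (PDMP for short) [2], and the control sets the rates at which it changes mode. In the decentralized method of [13], a planner announces a price, the agents respond optimally, and the price is corrected using a sample of the responses.

Séguret, Le Corre and Oudjane [14, Theorem 2.1] proved that this method converges for PDMPs, although the problem is not convex in the control. They use [1] to turn the problem of one agent into the control of a continuity equation. They solve the latter by the optimality theorem of [12], after constructing a solution of the Hamilton–Jacobi equation that is differentiable in space. A Wasserstein estimate on the law of the process then gives the differentiability of the dual function and the continuity of the cost. The convergence of the prices is adapted from [4]. We know of no other proof; the later work [7] relies on [12, 14] for its analysis.

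The contribution of the present paper is a proof of the whole theorem without these tools. We keep from [14] the dual problem, the integral form of the Hamilton–Jacobi equation and the formula for the feedback. We then write the excess cost of an arbitrary control as the expected defect in Fenchel's inequality. This identity, (3.10) below, shows at once that:

- the feedback is optimal for the announced price;
- it is a globally Lipschitz function of the price;
- responding to a wrong price costs at most a constant times the squared price error.

The last bound yields both an equilibrium price and the convergence of the costs. The value function is never differentiated in space, and no distance between laws is estimated. Apart from elementary analysis and probability, we use four textbook results: Banach's fixed point theorem, the smoothness of the conjugate of a strongly convex function, the existence of minimizers of coercive convex functions, and the convergence of nonnegative supermartingales.

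The individual ideas have precedents. Verification arguments are classical; see [5] for intensity control on a graph. In discrete time, (3.10) corresponds to the performance difference lemma [6] in its Bregman form [9]. An identity of this type is used in [15] to prove dual smoothness for finite entropy-regularized decision processes, under a lower bound on state occupation. Solving the Hamilton–Jacobi equation by truncation follows [12], although here the truncation is removed by the formula that also gives (3.10). The final supermartingale argument is due to Robbins and Siegmund [10].

Section 2 states the problem and the theorem. Section 3 constructs the equilibrium price and the optimal control. Section 4 proves convergence. The Appendix shows that the sign correction is necessary.

**Notation.** Fix $T>0$ and a set $I$ with $d$ elements, and put $\mathcal X:=I\times[0,1]$. The scalar product and norm of $L^2:=L^2(0,T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The supremum norm is $\|\cdot\|_\infty$. The set of controls is
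$$\mathfrak A:=\{\alpha\in C^0([0,T]\times\mathcal X,\mathbb R_+^d)\mid \alpha_i(\cdot,i,\cdot)=0\ \text{ for all } i\in I\}.$$
For a function $\psi$ on $[0,T]\times\mathcal X$, we write
$$D_j\psi(t,i,z):=\psi(t,i,z)-\psi(t,j,z).$$
Sums over $j$ run over $I$.

## 2 Problem formulation and main results

### Problem formulation

Let $\Phi_s(i,z):=(i,z_s)$, where $\dot z_s=b(i,z_s)$ and $z_0=z$. For $\alpha\in\mathfrak A$, the process $X^\alpha=(Y^\alpha,Z^\alpha)$ starts at time $T_0=0$ with a given law $m^0$, and follows $\Phi$ between its jump times $T_1<T_2<\cdots$. Given the past up to $T_n$, each mode $j$ has an independent clock, which has not rung by time $s\in[T_n,T]$ with probability
$$\exp\Big(-\int_{T_n}^s\alpha_j\big(\tau,\Phi_{\tau-T_n}X^\alpha_{T_n}\big)\,d\tau\Big).\tag{2.1}$$
The first clock to ring determines $T_{n+1}$ and the new mode $Y^\alpha_{T_{n+1}}$. The component $Z^\alpha$ does not jump. If no clock rings by time $T$, then $T_{n+1}=\infty$. We write $\mathbb E_{t,x}$ when the process starts instead from $x$ at time $T_0=t$.

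The mean output, the coupling cost and the mean individual cost are
$$u^\alpha(t):=\mathbb E[p(t,X^\alpha_t)],\qquad F(v):=\int_0^Tf(t,v(t))\,dt,$$
$$\mathcal G(\alpha):=\mathbb E\Big[g(X^\alpha_T)+\int_0^T\Big(c+\sum_jL(\alpha_j)\Big)(s,X^\alpha_s)\,ds\Big].$$
The mean field control problem is
$$\min_{\alpha\in\mathfrak A}J(\alpha),\qquad J(\alpha):=F(u^\alpha)+\mathcal G(\alpha).\tag{2.2}$$

### General assumptions

The following conditions are in force throughout. They are implied by Assumptions 1–4 of [14].

**Assumption 1.** $b\in C^1(\mathcal X)$, and $b(i,0)=b(i,1)=0$ for all $i\in I$.

**Assumption 2.** The function $f(t,y)$ is measurable in $t$. There are constants $\kappa,C_f>0$ such that, for a.e. $t$, $f(t,\cdot)$ is strictly convex and $C^2$, with
$$f''(t,y)\le\kappa,\qquad \frac{y^2}{2C_f}-C_f\le f(t,y)\le \frac{C_fy^2}{2}+C_f\qquad(y\in\mathbb R).\tag{2.3}$$
Primes on $f$ denote derivatives in $y$.

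**Assumption 3.** The functions $p$ and $c$ are continuous on $[0,T]\times\mathcal X$, and $g$ is continuous on $\mathcal X$.

**Assumption 4.** The function $L:\mathbb R_+\to\mathbb R_+$ is continuous and $\sigma$-strongly convex for some $\sigma>0$, and $L(0)=0$.

**Remark 2.1.** By Assumption 1, $\Phi$ is a continuous flow on $\mathcal X$. By Assumption 4, the conjugate
$$H(y):=\sup_{a\ge0}\,(ay-L(a))$$
is convex and differentiable, $H'$ is $1/\sigma$-Lipschitz, and the supremum is attained at $a=H'(y)$ [11, Propositions 11.3 and 12.60]. In particular $H\ge0$, $H'\ge0$ and $H(0)=H'(0)=0$. The Fenchel defect $\delta(a,y):=L(a)+H(y)-ay$ is nonnegative, and
$$\delta(H'(w),y)=H(y)-H(w)-H'(w)(y-w)\le\frac{(y-w)^2}{2\sigma}.\tag{2.4}$$

The main result is Theorem 2.1 of [14]. Algorithm 1 is stated in Section 4, with the sign correction explained in Remark 4.1.

**Theorem 2.1.** *Under Assumptions 1–4, Problem (2.2) has a solution $\bar\alpha$ such that the controls $\alpha^k$ produced by Algorithm 1 satisfy, almost surely,*

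*(i) $\|\alpha^k-\bar\alpha\|_\infty\to0$;*

*(ii) $J(\alpha^k)\to\min_{\mathfrak A}J$.*

## 3 Dual approach

A price $\lambda\in L^2$ splits (2.2) into two sub problems, with values
$$F^*(\lambda):=\sup_{v\in L^2}\big(\langle\lambda,v\rangle-F(v)\big),\qquad V(\lambda):=\inf_{\alpha\in\mathfrak A}\mathcal L(\alpha,\lambda),$$
where $\mathcal L(\alpha,\lambda):=\mathcal G(\alpha)+\langle\lambda,u^\alpha\rangle$. The first one is solved pointwise in time.

**Lemma 3.1.** *The supremum defining $F^*(\lambda)$ is attained at a unique $v[\lambda]\in L^2$, characterized by $f'(t,v[\lambda](t))=\lambda(t)$ a.e. For all $\lambda,\mu\in L^2$,*
$$|v[\lambda]|\le2C_f(1+|\lambda|)\ \text{ a.e.},\qquad \langle v[\lambda]-v[\mu],\lambda-\mu\rangle\ge\kappa^{-1}\|\lambda-\mu\|^2.\tag{3.1}$$
*Moreover, every $u\in L^2$ equals $v[\mu]$ for some $\mu\in L^2$.*

*Proof.* For a.e. $t$, the strictly convex coercive function $y\mapsto f(t,y)-\lambda(t)y$ has a unique minimizer $v(t)$, the solution of $f'(t,y)=\lambda(t)$. The function $v$ is measurable, since $\{v>y\}=\{\lambda>f'(\cdot,y)\}$. Comparison with $y=0$ gives $v^2/(2C_f)\le2C_f+|\lambda||v|$. This implies the first bound in (3.1), so $v\in L^2$. The second bound holds because $f'(t,\cdot)$ is increasing and $\kappa$-Lipschitz.

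Finally, convexity and (2.3) give $|f'(t,0)|\le\max_\pm f(t,\pm1)-f(t,0)\le3C_f$. Hence $\mu:=f'(\cdot,u(\cdot))$ belongs to $L^2$ whenever $u$ does, and $v[\mu]=u$. □

For the second sub problem, set
$$\mathcal Th(t,x):=g(\Phi_{T-t}x)+\int_t^Th(s,\Phi_{s-t}x)\,ds.$$
We apply $\mathcal T$ only to functions $h=h_0+\lambda p$, with $h_0$ continuous and $\lambda\in L^2$. For these, $\mathcal Th$ is continuous by dominated convergence. The Hamilton–Jacobi equation and the feedback of [14, (3.11)–(3.12)] are
$$\varphi^\lambda=\mathcal T\Big(c+\lambda p-\sum_jH(D_j\varphi^\lambda)\Big),\tag{3.2}$$
$$\alpha_j[\lambda]:=H'(D_j\varphi^\lambda).\tag{3.3}$$
We abbreviate $u[\lambda]:=u^{\alpha[\lambda]}$. The two results of this section describe the response to a price and the equilibrium price.

**Theorem 3.1.** *For every $\lambda\in L^2$, equation (3.2) has a unique continuous solution, and $\alpha[\lambda]$ minimizes $\mathcal L(\cdot,\lambda)$ over $\mathfrak A$. There is $\beta>0$ such that, for all $\lambda,\mu\in L^2$,*
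$$\|\alpha[\lambda]-\alpha[\mu]\|_\infty\le\beta\|\lambda-\mu\|,\tag{3.4}$$
$$0\le\mathcal L(\alpha[\mu],\lambda)-V(\lambda)=V(\mu)+\langle u[\mu],\lambda-\mu\rangle-V(\lambda)\le\beta\|\lambda-\mu\|^2.\tag{3.5}$$

In [14], $\varphi^\lambda$ is sought among continuous functions that are also $C^1$ in $z$. Since uniqueness holds in the larger class, the feedback (3.3) is the one used there.

**Theorem 3.2.** *There is $\bar\lambda\in L^2$ with $u[\bar\lambda]=v[\bar\lambda]$. The control $\bar\alpha:=\alpha[\bar\lambda]$ solves Problem (2.2), and for all $\lambda\in L^2$,*
$$0\le J(\alpha[\lambda])-J(\bar\alpha)\le\beta(1+2\kappa\beta)\,\|\lambda-\bar\lambda\|^2.\tag{3.6}$$

### 3.1 Proof of Theorem 3.1

The only property of the dynamics that we need is the following form of Dynkin's formula (compare [2]).

**Lemma 3.2.** *Let $\psi=\mathcal Th$. For every $\alpha\in\mathfrak A$ and every $(t,x)$,*
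$$\psi(t,x)=\mathbb E_{t,x}\Big[g(X^\alpha_T)+\int_t^T\Big(h+\sum_j\alpha_jD_j\psi\Big)(s,X^\alpha_s)\,ds\Big].\tag{3.7}$$

*Proof.* We drop the superscript $\alpha$. Condition on the past up to $T_n$. By (2.1), the next jump occurs in $ds$ and leads to mode $j$ with probability
$$\alpha_j(s,\Phi_{s-T_n}X_{T_n})\,\mathbb P(T_{n+1}>s\mid\text{past})\,ds.$$
Hence, for bounded measurable functions $\xi_j$,
$$\mathbb E_{t,x}\Big[\mathbf 1_{\{T_{n+1}\le T\}}\,\xi_{Y_{T_{n+1}}}(T_{n+1},X_{T_{n+1}-})\Big]=\mathbb E_{t,x}\int_{T_n\wedge T}^{T_{n+1}\wedge T}\sum_j(\alpha_j\xi_j)(s,X_s)\,ds.\tag{3.8}$$
Summing over $n$ with $\xi_j=1$ shows that the expected number of jumps is at most $dT\|\alpha\|_\infty$.

By the flow property, $\psi(s,X_s)$ decreases by the integral of $h(s,X_s)$ over any interval without jumps. At a jump to mode $j$, it decreases by $D_j\psi(s,X_{s-})$. Since $\psi(T,\cdot)=g$,
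$$\psi(t,x)-g(X_T)=\int_t^Th(s,X_s)\,ds+\sum_{n\ge1:\,T_n\le T}D_{Y_{T_n}}\psi(T_n,X_{T_n-}).$$
Take expectations and use (3.8) with $\xi_j=D_j\psi$. □

*Proof of Theorem 3.1.* **Existence.** Put
$$K:=\|g\|_\infty+T\|c\|_\infty+\sqrt T\,\|p\|_\infty\|\lambda\|,\qquad \tilde H(y):=H(\min(y,2K)).$$
Then $0\le\tilde H\le H$, and $\tilde H$ is $H'(2K)$-Lipschitz. On $C^0([0,T]\times\mathcal X)$, the map $\Gamma\psi:=\mathcal T\big(c+\lambda p-\sum_j\tilde H(D_j\psi)\big)$ satisfies
$$\|(\Gamma\psi_1-\Gamma\psi_2)(t,\cdot)\|_\infty\le2dH'(2K)\int_t^T\|(\psi_1-\psi_2)(s,\cdot)\|_\infty\,ds.$$
Thus $\Gamma^n$ is $(2dH'(2K)T)^n/n!$-Lipschitz. It is a contraction for large $n$, so $\Gamma$ has a fixed point $\psi$.

Since $\tilde H\ge0$, we have $\psi\le K$. For a lower bound, apply (3.7) with $\alpha_j:=H'(D_j\psi)$, which defines an element of $\mathfrak A$ by Remark 2.1. Since
$$\alpha_jD_j\psi-\tilde H(D_j\psi)\ge\alpha_jD_j\psi-H(D_j\psi)=L(\alpha_j)\ge0,$$
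we obtain $\psi\ge-K$. Therefore $D_j\psi\le2K$, the truncation is inactive, and $\psi$ solves (3.2).

**Verification.** Let $\varphi^\lambda$ be any continuous solution of (3.2). The cost of $\alpha\in\mathfrak A$ from $(t,x)$ is
$$\mathcal L_{t,x}(\alpha,\lambda):=\mathbb E_{t,x}\Big[g(X_T^\alpha)+\int_t^T\Big(c+\lambda p+\sum_jL(\alpha_j)\Big)(s,X_s^\alpha)\,ds\Big].\tag{3.9}$$
Subtracting (3.7), written for $\varphi^\lambda$, gives the central identity
$$\mathcal L_{t,x}(\alpha,\lambda)-\varphi^\lambda(t,x)=\mathbb E_{t,x}\int_t^T\sum_j\delta\big(\alpha_j,D_j\varphi^\lambda\big)(s,X^\alpha_s)\,ds.\tag{3.10}$$
The right side is nonnegative, and it vanishes for $\alpha=\alpha[\lambda]$. Hence
$$\varphi^\lambda(t,x)=\min_{\alpha\in\mathfrak A}\mathcal L_{t,x}(\alpha,\lambda),$$
which proves uniqueness. Integrating (3.10) at $t=0$ against $m^0$ gives
$$V(\lambda)=\int\varphi^\lambda(0,\cdot)\,dm^0=\mathcal L(\alpha[\lambda],\lambda).$$

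**Estimates.** Each function $\lambda\mapsto\mathcal L_{t,x}(\alpha,\lambda)$ is $\sqrt T\|p\|_\infty$-Lipschitz, and therefore so is their minimum $\varphi^\lambda(t,x)$. With $\gamma:=2\sqrt T\|p\|_\infty$, we get
$$\|D_j\varphi^\lambda-D_j\varphi^\mu\|_\infty\le\gamma\|\lambda-\mu\|.$$
This proves (3.4) for any $\beta\ge\gamma/\sigma$.

Now take $\alpha=\alpha[\mu]$ and $t=0$ in (3.10). By (2.4), each of the $d$ terms in the integrand is at most $\gamma^2\|\lambda-\mu\|^2/(2\sigma)$. Integration against $m^0$ proves the inequalities in (3.5) for any $\beta\ge dT\gamma^2/(2\sigma)$. The equality in (3.5) holds because $\mathcal L(\alpha[\mu],\cdot)$ is affine, with slope $u[\mu]$ and value $V(\mu)$ at $\mu$. □

### 3.2 Proof of Theorem 3.2

**Equilibrium price.** The function $V$ is a finite infimum of affine functions with uniformly bounded slopes, so it is concave and Lipschitz. The function $F^*$ is finite, convex and lower semicontinuous. Testing with $v=\lambda/C_f$ in its definition gives
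$$F^*(\lambda)\ge\frac{\|\lambda\|^2}{2C_f}-TC_f.$$
Thus $F^*-V$ is convex, lower semicontinuous and coercive. On a Hilbert space, such a function attains its minimum [3, Chapter II, Proposition 1.2]. Let $\bar\lambda$ be a minimizer.

Put $\bar u:=u[\bar\lambda]$. By Lemma 3.1, there is $\mu\in L^2$ with $v[\mu]=\bar u$. Let $\lambda_s:=\bar\lambda+s(\mu-\bar\lambda)$ for $0<s\le1$. Using in turn the convexity of $F^*$, the minimality of $\bar\lambda$ and (3.5), we find
$$\begin{aligned}s\big(F^*(\mu)-F^*(\bar\lambda)\big)&\ge F^*(\lambda_s)-F^*(\bar\lambda)\\&\ge V(\lambda_s)-V(\bar\lambda)\\&\ge s\langle\bar u,\mu-\bar\lambda\rangle-\beta s^2\|\mu-\bar\lambda\|^2.\end{aligned}$$
Divide by $s$ and let $s\to0$. Since $F^*(\mu)=\langle\mu,\bar u\rangle-F(\bar u)$, this gives
$$F^*(\bar\lambda)\le\langle\bar\lambda,\bar u\rangle-F(\bar u).$$
So $\bar u$ attains the supremum defining $F^*(\bar\lambda)$, that is, $\bar u=v[\bar\lambda]$.

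**Optimality.** For $\alpha\in\mathfrak A$, put $r(\alpha):=\mathcal L(\alpha,\bar\lambda)-V(\bar\lambda)\ge0$. Since $r(\bar\alpha)=0$,
$$J(\alpha)-J(\bar\alpha)=r(\alpha)+\big[F(u^\alpha)-F(\bar u)-\langle\bar\lambda,u^\alpha-\bar u\rangle\big].\tag{3.11}$$
As $\bar\lambda=f'(\cdot,\bar u)$, Taylor's formula places the bracket between $0$ and $\frac\kappa2\|u^\alpha-\bar u\|^2$. Hence $\bar\alpha$ solves (2.2).

**Cost estimate.** We use a standard argument for smooth convex functions (compare [8, Theorem 2.1.5]). For every $\eta\in L^2$, (3.5) gives
$$V(\bar\lambda)+\langle\bar u,\eta\rangle-\beta\|\eta\|^2\le V(\bar\lambda+\eta)\le\mathcal L(\alpha,\bar\lambda+\eta)=V(\bar\lambda)+r(\alpha)+\langle u^\alpha,\eta\rangle.$$
The choice $\eta=(\bar u-u^\alpha)/(2\beta)$ yields $\|u^\alpha-\bar u\|^2\le4\beta r(\alpha)$. By (3.11), it follows that $J(\alpha)-J(\bar\alpha)\le(1+2\kappa\beta)r(\alpha)$. Finally, $r(\alpha[\lambda])\le\beta\|\lambda-\bar\lambda\|^2$ by (3.5). This proves (3.6). □

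## 4 Stochastic Uzawa Algorithm

**Algorithm 1.** Fix $\lambda^0\in L^2$, an integer $M\ge1$, and steps $\rho_k\ge0$ with $\sum_k\rho_k=\infty$ and $\sum_k\rho_k^2<\infty$. For $k=0,1,\dots$:

1. Set $v^k:=v[\lambda^k]$ and $\alpha^k:=\alpha[\lambda^k]$.
2. Simulate $M$ independent paths $X^{1,k},\dots,X^{M,k}$ with control $\alpha^k$ and initial law $m^0$, using randomness independent of the earlier iterations.
3. Set $U^{k+1}:=\frac1M\sum_{m=1}^Mp(\cdot,X^{m,k}_\cdot)-v^k$.
4. Set $\lambda^{k+1}:=\lambda^k+\rho_kU^{k+1}$.

**Remark 4.1.** Line 7 of Algorithm 1 in [14] prints $U^{k+1}$ with the opposite sign. This is a misprint. The sign above agrees with the dual gradient [14, (3.14)] and with the algorithms in [7, 13]. With the printed sign, the conclusion of the theorem can fail, as the Appendix shows.

**Lemma 4.1.** *Almost surely, $\|\lambda^k-\bar\lambda\|\to0$.*

*Proof.* Add the left inequality in (3.5) to the same inequality with $\lambda$ and $\mu$ exchanged. This gives $\langle u[\lambda]-u[\mu],\lambda-\mu\rangle\le0$. Together with (3.1) and $u[\bar\lambda]=v[\bar\lambda]$, it implies
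$$\langle u[\lambda]-v[\lambda],\lambda-\bar\lambda\rangle\le-\kappa^{-1}\|\lambda-\bar\lambda\|^2.\tag{4.1}$$

Let $e_k:=\|\lambda^k-\bar\lambda\|^2$, and let $\mathcal F_k$ be generated by the simulations preceding iteration $k$. Since $p$ is bounded, (3.1) provides a deterministic constant $C$ with $\|U^{k+1}\|^2\le C(1+e_k)$ for all $k$. By induction, each $e_k$ is a bounded random variable. By construction, $\mathbb E[U^{k+1}\mid\mathcal F_k]=u[\lambda^k]-v[\lambda^k]$. Expanding the square and using (4.1), we obtain
$$\mathbb E[1+e_{k+1}\mid\mathcal F_k]\le(1+C\rho_k^2)(1+e_k)-\frac2\kappa\rho_ke_k.$$
The products $\pi_k:=\prod_{n<k}(1+C\rho_n^2)$ increase to a finite limit. The last inequality says that
$$S_k:=\frac{1+e_k}{\pi_k}+\frac2\kappa\sum_{n<k}\frac{\rho_ne_n}{\pi_{n+1}}$$
is a nonnegative supermartingale. It therefore has a finite limit almost surely. On that event, its second term is nondecreasing and bounded, so both terms converge. Thus $\sum_k\rho_ke_k<\infty$ and $e_k$ has a limit. This limit is $0$, because $\sum_k\rho_k=\infty$. □

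*Proof of Theorem 2.1.* By Theorem 3.2, $\bar\alpha=\alpha[\bar\lambda]$ solves Problem (2.2). By (3.4) and (3.6),
$$\|\alpha^k-\bar\alpha\|_\infty\le\beta\|\lambda^k-\bar\lambda\|,\qquad 0\le J(\alpha^k)-\min_{\mathfrak A}J\le\beta(1+2\kappa\beta)\|\lambda^k-\bar\lambda\|^2.$$
Both right sides tend to $0$ almost surely, by Lemma 4.1. □

## A Appendix: the sign of the price update

This example is not used in the proof. Take
$$I=\{0,1\},\quad b=c=g=0,\quad p(t,i,z)=i,\quad f(t,y)=\frac{y^2}2,\quad L(a)=\frac{a^2}2,\quad\lambda^0\equiv2.$$
All the assumptions of [14] hold, with $v[\lambda]=\lambda$ and $H(y)=(y_+)^2/2$.

Suppose that the sign of $U^{k+1}$ is reversed. The sampled output is at most $1$, so $\lambda^{k+1}-1\ge(1+\rho_k)(\lambda^k-1)$. Hence $\int_0^T\lambda^k\,dt\to\infty$ on every sample path.

Fix $z$ and let $w:=\varphi^{\lambda^k}(\cdot,1,z)-\varphi^{\lambda^k}(\cdot,0,z)$. By (3.3), $|w|\le\|\alpha^k\|_\infty$. By (3.2),
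$$\int_0^T\lambda^k\,dt=w(0)+\int_0^T\big(H(w)-H(-w)\big)\,dt\le\|\alpha^k\|_\infty+\frac T2\|\alpha^k\|_\infty^2.$$
Therefore $\|\alpha^k\|_\infty\to\infty$, and assertion (i) fails for the reversed sign.

## References

[1] C. Cocozza-Thivent, R. Eymard, S. Mercier and M. Roussignol. Characterization of the marginal distributions of Markov processes used in dynamic reliability. *Journal of Applied Mathematics and Stochastic Analysis*, 2006.

[2] M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. *Journal of the Royal Statistical Society, Series B*, 46(3):353–376, 1984.

[3] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. SIAM, 1999.

[4] C. Geiersbach and G. Ch. Pflug. Projected stochastic gradients for convex constrained problems in Hilbert spaces. *SIAM Journal on Optimization*, 29(3):2079–2099, 2019.

[5] O. Guéant and I. Manziuk. Optimal control on graphs: existence, uniqueness, and long-term behavior. arXiv:1902.08926, 2019.

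[6] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*, 2002.

[7] T. Le Corre, A. Séguret and A. Bušić. Mean field control of thermostatically controlled loads as Piecewise Deterministic Markov Processes. arXiv:2511.01500, 2025.

[8] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] B. O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

[10] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[11] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 2009.

[12] A. Séguret. An optimal control problem for the continuity equation arising in smart charging. *Journal of Mathematical Analysis and Applications*, article 127891, 2023. arXiv:2109.12836.

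[13] A. Séguret, C. Alasseur, J. F. Bonnans, A. De Paola, N. Oudjane and V. Trovato. Decomposition of convex high dimensional aggregative stochastic control problems. *Applied Mathematics & Optimization*, 88(1):8, 2023. arXiv:2008.09827.

[14] A. Séguret, T. Le Corre and N. Oudjane. A decentralized algorithm for a Mean Field Control problem of Piecewise Deterministic Markov Processes. *ESAIM: Probability and Statistics*, 28:22–45, 2024. Citations refer to the version hal-03910622v2.

[15] D. Ying, Y. Ding and J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. In *Proceedings of AISTATS*, 2022. arXiv:2110.08923.
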